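# How Much History Does Safe Meta-Policy Design Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A schedule of model updates can be planned from past training runs, but each run is expensive and the regressions it is meant to reveal are rare. We study how many runs are needed to meet a budget $\epsilon$ on the expected number of unsafe updates over $T$ periods. The existing guarantee grows linearly with the number of updates allowed. We show that $\Theta(\epsilon^{-1}\eta^{-5/2}\log T)$ runs are necessary and sufficient to come within $\eta$ of the best schedule of risk $(1-\eta)\epsilon$, however often that schedule updates. The lower bound holds for every planner, even one that knows the mean learning curve. It is attained by a polynomial-time planner that certifies triples of candidates instead of individual switches. Every planner that adds up confidence bounds for individual switches needs $\Omega(\epsilon^{-1}\eta^{-3})$ runs. If the budget only has to hold on average over a lottery of schedules, the optimal exponent falls from $5/2$ to $2$.

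## 1 Introduction

An organization that retrains a model may have to commit to its release dates before the new versions exist. Frequent releases capture more of the improvement, but each one may replace a better model with a worse one. Zhou, Li, and Zhu (2026) formalize this choice as *safe meta-policy design*: maximize expected deployed value, subject to a budget on the expected number of regressions. They estimate the value and risk of each switch from historical learning trajectories and solve a constrained path problem.

The scarce resource in this approach is history, since one observation is an entire training run. To certify a schedule, Zhou et al. put an upper confidence bound on each switch and add the bounds along the path. Every update then pays its own margin for error, so the required number of runs grows with the number of updates. They leave sharper guarantees open (their Appendix B.6) and give no lower bound on the number of runs.

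We determine how far their guarantee can be improved. Inserting a candidate between two others raises the number of regressions by either zero or one. The risk of a schedule is therefore a sum of probabilities indexed by the triangles of any triangulation of the schedule. In a balanced triangulation, a small triangle either has low probability and is cheap to certify, or has high probability and is worth deleting. This dichotomy gives a planner whose sample size does not depend on the number of updates, and we construct instances showing that no planner does better.

The table gives the number of runs, up to constants, when the value tolerance and the relative budget slack both equal $\eta$ and $T\ge\eta^{-4}$. Section 4 also treats unequal tolerances.

| Planner | Necessary | Sufficient |
|---|---|---|
| Guarantee of Zhou et al., no cap on updates | | $\epsilon^{-1}\eta^{-2}\,T\log T$ |
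| Best planner that sums bounds on switches | $\epsilon^{-1}\eta^{-3}$ | $\epsilon^{-1}\eta^{-3}\log T$ |
| **Best planner** | $\epsilon^{-1}\eta^{-5/2}\log T$ | $\epsilon^{-1}\eta^{-5/2}\log T$ |
| Best planner of lotteries (no slack needed) | $\epsilon^{-1}\eta^{-2}\log\frac1\eta\,\log T$ | $\epsilon^{-1}\eta^{-2}\log^2\frac1\eta\,\log T$ |

**Related Work.** The closest result is Theorem B.1 of Zhou et al. (2026), whose sampling model and concentration lemma we use. They also observe that unsafe-update indicators satisfy a triangle inequality, which they use to rule out backward switches. Here that inequality becomes a statistical tool. Other work tests models after they have been trained. Feng et al. (2021) control errors over a sequence of approvals, and Balachandran (2026) characterizes the label complexity of one approval. In our problem the models to be deployed have not yet been observed.

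A second literature studies optimization under an estimated constraint. Vaswani et al. (2022) give near-optimal sample sizes for strictly feasible constrained Markov decision processes. Matsypura et al. (2026) certify shortest paths from samples of their edges. These bounds grow with the number of states or the length of the path. We remove such dependence by using the fact that all safety costs come from one random ordering.

Several of our tools are classical. The two-sided inequality behind Lemma 1 is the three-cycle inequality for linear orders (Grötschel et al., 1985). The recursion is a budgeted form of the dynamic program for polygon triangulation (Klincsek, 1980). Dyadic pruning with penalties that depend on local probability appears in Scott and Nowak (2006). The lower bounds use the inequalities of Fano and Pinsker (Cover and Thomas, 2006).

## 2 Problem Setup

A learner produces candidates $1,\dots,T$, where $T\ge2$. Their population values form a random vector $V\in[0,1]^T$, whose law is the *instance*. Write
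$$\nu_i=\mathbb E V_i,\qquad p_{ij}=\mathbb P(V_j<V_i)\quad(i<j).$$
We add a sink $T+1$ with $V_{T+1}=+\infty$, so that $p_{i,T+1}=0$. An instance is *improving* if $\nu_1\le\dots\le\nu_T$, as Zhou et al. assume.

A *schedule* is a set $P=\{1=t_0<t_1<\dots<t_{K+1}=T+1\}$. It deploys candidate $t_k$ in periods $t_k,\dots,t_{k+1}-1$. Its value, risk, and regret are
$$J(P)=\sum_{k=0}^K\frac{t_{k+1}-t_k}{T}\,\nu_{t_k},\qquad S(P)=\sum_{k=0}^Kp_{t_k,t_{k+1}},\qquad \mathcal R(P)=\frac1T\sum_{i=1}^T\nu_i-J(P).$$
Let $J^\star(b)=\max\{J(P):S(P)\le b\}$.

**Assumption 1 (Historical runs).** The planner observes $N$ independent copies of $V$. The coordinates within a copy may be arbitrarily dependent.

A planner may use internal randomness and returns a schedule $\widehat P$. It *succeeds* if
$$S(\widehat P)\le\epsilon\qquad\text{and}\qquad J(\widehat P)\ge J^\star\big((1-\beta)\epsilon\big)-\eta. \tag{1}$$
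Thus safety must hold exactly, and the slack $\beta$ enters only the benchmark. Some slack is needed because $J^\star$ has jumps. Let $N^\star(\beta,\eta)$ be the least $N$ for which some planner succeeds with probability at least $3/4$ on every improving instance.

In this notation, the fixed-sample form of Theorem B.1 of Zhou et al. uses
$$N=O\!\left(\frac{\bar K\log T}{\epsilon\beta^2}+\frac{\log T}{\eta^2}\right) \tag{2}$$
runs to compete with schedules that have at most $\bar K$ updates. The unrestricted benchmark corresponds to $\bar K=T-1$. Appendix A relates this setup to their treatment-assignment model.

## 3 Proposed Algorithm

We first rewrite risk as a sum over triangles. We then optimize jointly over the schedule and the triangulation that certifies it.

### 3.1 Triangulation Reformulation

For $1\le i<j<k\le T+1$, define
$$\Gamma_{ijk}=\mathbf 1\{V_j<V_i\}+\mathbf 1\{V_k<V_j\}-\mathbf 1\{V_k<V_i\},\qquad \gamma_{ijk}=\mathbb E\,\Gamma_{ijk}.$$
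Any schedule can be built from $\{1,T+1\}$ by inserting its other points one at a time. When $j$ is inserted between its current neighbors $i$ and $k$, record the triangle $(i,j,k)$. We call the resulting set of triangles a *triangulation* of the schedule.

**Lemma 1 (Triangle decomposition).** *Each $\Gamma_{ijk}$ takes values in $\{0,1\}$. For every triangulation $\tau$ of $P$,*
$$S(P)=\sum_{(i,j,k)\in\tau}\gamma_{ijk}.$$
*In particular, deleting updates never increases risk.*

Inserting the points in chronological order gives the triangles $(t_{k-1},t_k,T+1)$, whose probabilities are the switch risks $p_{t_{k-1},t_k}$. The usual sum over switches is therefore one particular triangulation. All triangulations have the same total, but their confidence margins can be very different.

### 3.2 Dynamic Programming Solution

**Step 1: Certifying triangles.** Fix $\delta\in(0,1)$ and put $a=\log(T^3/\delta)/N$. Let $\widehat\nu_i$ and $\widehat\gamma_{ijk}$ be the sample means of $V_i$ and $\Gamma_{ijk}$. Define
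$$U_a(x)=\min\{1,\ x+\sqrt{2ax}+4a\},\qquad c_{ijk}=\big\lceil U_a(\widehat\gamma_{ijk})/a\big\rceil,\qquad b_{\max}=\lfloor\epsilon/a\rfloor.$$
The *certificate* of a triangulation is $C(\tau)=a\sum_{\tau}c_{ijk}$. Let $\widehat J$ denote $J$ with $\widehat\nu$ in place of $\nu$.

**Step 2: Optimizing over intervals.** For $i<k$ and $b=0,\dots,b_{\max}$, compute, in increasing order of $k-i$,
$$F(i,k,b)=\max\left\{\frac{k-i}{T}\widehat\nu_i,\ \max_{\substack{i<j<k,\ \ b_1,b_2\ge0\\ b_1+b_2+c_{ijk}=b}}\big[F(i,j,b_1)+F(j,k,b_2)\big]\right\}. \tag{3}$$
The *triangulation planner* returns the schedule found by backtracking from $F(1,T+1,b_{\max})$. It does not need to know $\beta$ or $\eta$, and it has no cap on the number of updates.

**Proposition 1 (Exact optimization).** *The triangulation planner maximizes $\widehat J$ over the schedules that have a triangulation with $C(\tau)\le\epsilon$. It uses $O(NT^3+T^3(1+\epsilon N)^2)$ operations.*

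## 4 Theoretical Analysis

This section states the lower bound, the matching guarantee, and two separations. Proofs are in Appendix C. Throughout, $c$ and $c_0$ are sufficiently small positive absolute constants. The lower bounds concern the following regime.

**Assumption 2 (Long horizon).** $0<\epsilon\le1/2$, $\ 0<\beta,\eta\le c_0$, and $T\ge\eta^{-4}$.

**Theorem 1 (Lower bound for all planners).** *Under Assumptions 1 and 2,*
$$N^\star(\beta,\eta)\ \ge\ \frac{c\log T}{\epsilon}\left[\frac1{\beta^2\sqrt\eta}+\frac{\log(1/\beta)}{\beta\eta}\right].$$
*This holds even if the planner is told $\nu_1,\dots,\nu_T$.*

The two terms come from different obstacles. On a learning curve with $K$ equal steps, skipping one step loses value of order $K^{-2}$. With $K\asymp\eta^{-1/2}$ the planner can skip nothing, so it must find a slightly safer candidate in half of the risky steps. This gives the first term. On a finer staircase the planner can buy safety by skipping steps, but only a limited amount. Hiding safer candidates at many time scales at once gives the second term.

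The upper bound rests on the fact that every schedule contains a subschedule that is almost as valuable and is cheap to certify. For a triangulation $\tau$, put
$$\overline S(\tau)=\sum_{(i,j,k)\in\tau}\Big(\gamma_{ijk}+2\sqrt{2a\gamma_{ijk}}+8a\Big).$$
With high probability this quantity bounds $C(\tau)$ from above.

**Lemma 2 (Thinning).** *For every instance, schedule $P$, and integers $0\le s<d$, there is a schedule $Q\subseteq P$ with a triangulation $\tau$ such that*
$$J(Q)\ge J(P)-2\cdot2^{-d}-2\cdot4^{-s},\qquad \overline S(\tau)\le S(P)+4\sqrt{2^s a\,S(P)}+20(d-s)^2\,2^d a.$$
*There is also a random pair $(Q,\tau)$ with*
$$\mathbb EJ(Q)\ge J(P)-2\cdot2^{-d},\qquad \mathbb E\overline S(\tau)\le S(P)+20d^2\,2^da.$$

The schedule $Q$ may have order $2^d$ updates, yet its square-root margin is that of a schedule with only $2^s$ updates. Taking $s\approx d/2$ does not change the order of the value loss.

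**Theorem 2 (Upper bound).** *Let $\epsilon>0$ and $\beta,\eta\in(0,1/2]$. Under Assumption 1, on every instance, improving or not, the triangulation planner succeeds with probability at least $1-\delta$ if*
$$N\ \ge\ 2^{10}\log\frac{T^3}{\delta}\left[\frac1{\epsilon\beta^2\sqrt\eta}+\frac{\log_2^2(2/\beta)}{\epsilon\beta\eta}+\frac1{\eta^2}\right].$$
*The safety requirement $S(\widehat P)\le\epsilon$ holds with probability at least $1-\delta$ for every $N$.*

When the absolute slack $\beta\epsilon$ is at most $\eta$, the second term dominates the third. Comparing the two theorems then gives the following.

**Corollary 1 (Minimax number of runs).** *Suppose Assumptions 1 and 2 hold and $\beta\epsilon\le\eta$. Then Theorems 1 and 2 determine $N^\star(\beta,\eta)$ within a factor $O(\log(1/\beta))$. They determine it within a constant factor if also $\beta\log^2(1/\beta)\le\sqrt\eta$. In particular,*
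$$N^\star(\eta,\eta)=\Theta\!\left(\frac{\log T}{\epsilon\,\eta^{5/2}}\right).$$

One might hope to reach this rate by tightening the confidence bounds on individual switches. Call a planner *edgewise* if it also reports numbers $U_{ij}$ for $i<j\le T$. For such a planner, success additionally requires that $U_{ij}\ge p_{ij}$ for all pairs, and that the $U_{ij}$ sum to at most $\epsilon$ over the updates of $\widehat P$. The numbers may depend on all the data in any way. The certified planner of Zhou et al. is of this form for every cap and grid.

**Theorem 3 (Edgewise certificates are suboptimal).** *Under Assumptions 1 and 2, an edgewise planner that succeeds with probability at least $3/4$ on every improving instance needs*
$$N\ge\frac{c}{\epsilon\beta^2\eta}.$$
*Some edgewise planner succeeds with $N=O\big((\epsilon^{-1}\beta^{-2}\eta^{-1}+\eta^{-2})\log T\big)$.*

For $\beta=\eta$ and $T$ polynomial in $1/\eta$, summing bounds over switches therefore wastes a factor $\eta^{-1/2}$, up to a logarithm.

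Finally, suppose the planner may return a *lottery*, meaning a distribution over schedules, with $J$ and $S$ averaged over the draw. A lottery planner succeeds if its lottery has risk at most $\epsilon$ and value within $\eta$ of the best lottery of risk at most $\epsilon$.

**Theorem 4 (Lotteries).** *Under Assumptions 1 and 2, the minimax number of runs for lottery planners is at least $c\,\epsilon^{-1}\eta^{-2}\log(1/\eta)\log T$ and at most $O(\epsilon^{-1}\eta^{-2}\log^2(1/\eta)\log T)$.*

The extra $\eta^{-1/2}$ in Corollary 1 is thus the price of requiring the announced schedule itself to be safe.

## 5 Conclusion

The history needed for safe scheduling is governed by the desired accuracy and not by the number of updates. At equal tolerances the optimal exponent is $5/2$. It rises to $3$ if switches are certified separately and falls to $2$ if lotteries are allowed.

Some questions remain. Our bounds differ by up to one logarithm for lotteries, and for schedules when $\beta\log^2(1/\beta)>\sqrt\eta$. The lower bounds are worst-case statements, and a parametric model of the value process may need fewer runs. We also take historical values to be observed exactly, so the cost of evaluating each historical candidate is not counted.

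# Appendices

## A Discussion: Relation to the Policy-Learning Model

Every instance arises from a treatment-assignment problem. Take $X$ uniform on $[0,1]$, with $Y(0)=0$ and $Y(1)=1$. Let a black-box learner draw $V$ privately and output $\pi_t(x)=\mathbf 1\{x\le V_t\}$. Then $\pi_t$ has value $V_t$, and the training data and policies reveal nothing about the instance beyond $V$.

The lower bounds on $N^\star$ also cover meta-policies that may switch to old candidates. The proof of Lemma 1 of Zhou et al. converts any such meta-policy into a schedule. The conversion does not depend on the instance, and on improving instances it neither lowers value nor raises risk.

## B Additional Details for Section 3

### B.1 Proof of Lemma 1

If the first two indicators in $\Gamma_{ijk}$ are both zero, then $V_i\le V_j\le V_k$ and the third is zero. If both are one, the third is one. If exactly one of them is one, then $\Gamma_{ijk}\in\{0,1\}$ whatever the third is.

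The schedule $\{1,T+1\}$ has risk zero. Inserting $j$ between neighbors $i$ and $k$ changes the risk by $p_{ij}+p_{jk}-p_{ik}=\gamma_{ijk}\ge0$. Summing over the insertions proves the lemma. ∎

### B.2 Proof of Proposition 1

A triangulated path from $i$ to $k$ is either the single edge $(i,k)$ or has a first inserted point $j$. In the second case it consists of the triangle $(i,j,k)$ and arbitrary triangulated paths from $i$ to $j$ and from $j$ to $k$. Rewards and costs add over these parts. By induction on $k-i$, $F(i,k,b)$ is the largest estimated reward of a triangulated path from $i$ to $k$ with integer cost at most $b$.

An integer cost is at most $b_{\max}$ exactly when $C(\tau)\le\epsilon$. Estimation takes $O(NT^3)$ operations. The recursion has $O(T^2(b_{\max}+1))$ states with $O(T(b_{\max}+1))$ choices each, and $b_{\max}\le\epsilon N$. ∎

## C Proofs for Section 4

### C.1 Staircase Instances

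All lower bounds use one construction. Fix an integer $K$ with $2\le K\le\sqrt T/4$. Put $h=\lfloor T/(2K)\rfloor$, so that $h\ge T/(4K)\ge\sqrt T$. After candidate $1$, form consecutive *steps* $D_1,\dots,D_K$ of $h$ candidates each. The remaining candidates, at least $T/4$ of them, form the *plateau*. Set
$$\nu_1=\tfrac38,\qquad \nu_i=\tfrac38+\tfrac{k}{8K}\ \text{ on }D_k,\qquad \nu_i=\tfrac58\ \text{ on the plateau}.$$
Given a random set $Z\subseteq D_1\cup\dots\cup D_K$ and an independent uniform sign $\sigma$, let
$$V_i=\nu_i+\tfrac38\,\sigma\,\mathbf 1\{i\in Z\}.$$
Then $V\in[0,1]^T$ has the nondecreasing mean $\nu$, whatever the law of $Z$.

A *reference schedule* consists of the points $1$ and $T+1$, one of the first $\lfloor\sqrt T\rfloor$ candidates of each step, and the first candidate of the plateau.

**Lemma C.1.** *Let $Q$ be a schedule.*

*(a) If $Q$ meets the plateau, its number of unsafe updates equals the number of maximal stretches of consecutive elements of $Q$ that lie in $Z$.*

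*(b) If $Q$ misses the plateau, then $\mathcal R(Q)\ge1/32$. If $g_1,g_2,\dots$ are the lengths of the maximal gaps of consecutive steps missed by $Q$, then $\mathcal R(Q)\ge\sum_r g_r^2/(64K^2)$.*

*(c) If some reference schedule has risk at most $(1-\beta)\epsilon$, then every successful output has regret at most $2\eta$.*

*Proof.* (a) An update with both endpoints in $Z$, or with neither, is safe. Means differ by at most $1/4<3/8$. Entering $Z$ is therefore unsafe exactly when $\sigma=-1$, and leaving $Z$ is unsafe exactly when $\sigma=1$. Every stretch is entered once and left once.

(b) Missing the plateau loses at least $1/8$ in at least $T/4$ periods. In the $u$th step of a gap, each period loses at least $u/(8K)$. Since $h/T\ge1/(4K)$, a gap of length $g$ contributes at least $g(g+1)/(64K^2)$.

(c) A reference schedule loses $1/(8K)$ in at most $\sqrt T$ periods of each step and nothing elsewhere. Its regret is at most $1/(8\sqrt T)\le\eta$. Now apply (1). ∎

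We hide safe candidates as follows. For each index $B$ in a finite set, draw a label $\theta_B$ uniformly from $[M]=\{1,\dots,M\}$, independently. The labels specify the instance and are common to all runs. Each run has independent bits $\xi_{B,m}$, $m\in[M]$, with means
$$q_{B,m}=\begin{cases}q_B^-,&m=\theta_B,\\ q_B^+,&m\ne\theta_B,\end{cases}\qquad 0\le q_B^-<q_B^+\le\tfrac12.$$
The vector $V$ is a fixed function of these bits and of independent randomness whose law does not involve the labels.

**Lemma C.2.** *Let $M\ge256$. If an estimator based on $N$ runs satisfies $\mathbb P(\widehat\theta_B=\theta_B)\ge3/8$ for some $B$, then*
$$N\ge\frac{q_B^+\log M}{8(q_B^+-q_B^-)^2}.$$

*Proof.* Reveal all the bits. Only those with index $B$ carry information about $\theta_B$. By Fano's inequality, their mutual information with $\theta_B$ is at least $\frac38\log M-\log2\ge\frac14\log M$.

Mutual information is at most the average divergence from any fixed reference law. Take the law in which all these bits have mean $q_B^+$. This gives the upper bound
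$$N\,\mathrm{KL}\big(\mathrm{Ber}(q_B^-)\,\|\,\mathrm{Ber}(q_B^+)\big)\le\frac{N(q_B^+-q_B^-)^2}{q_B^+(1-q_B^+)}\le\frac{2N(q_B^+-q_B^-)^2}{q_B^+}.\qquad∎$$

### C.2 Proof of Theorem 1

It suffices to prove each term separately.

**(I) A staircase with no dispensable step.** Let $K$ be the largest even integer at most $1/(12\sqrt\eta)$, and let $M=\lfloor\sqrt T\rfloor$. The indices $B$ are the $K/2$ odd steps. Label the candidates of each odd step cyclically by $[M]$. A candidate of step $B$ with label $m$ lies in $Z$ when $\xi_{B,m}=1$. Even steps never meet $Z$. Set
$$q_B^\pm=2(1\pm\beta)\epsilon/K.$$

By Lemma C.1(a), a reference schedule that uses the hidden labels has risk $(1-\beta)\epsilon$. A successful output therefore has regret at most $2\eta$. Since $2\eta<1/(64K^2)$, it meets every step and the plateau.

Let $\widehat\theta_B$ be the label of the output's first candidate in step $B$, or $1$ if there is none. Let $H$ be the fraction of odd steps with $\widehat\theta_B=\theta_B$. On success, the even steps separate the stretches belonging to different odd steps, so
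$$\epsilon\ge S(\widehat P)\ge\sum_Bq_{B,\widehat\theta_B}=\epsilon(1+\beta-2\beta H).$$
Thus $H\ge1/2$ on success, and $\mathbb EH\ge3/8$. Some $B$ then satisfies the hypothesis of Lemma C.2, which gives
$$N\ge\frac{K\log M}{64\beta^2\epsilon}\ge\frac{c\log T}{\epsilon\beta^2\sqrt\eta}.$$

If $\beta<\eta$, then $\beta\log(1/\beta)\le\sqrt\beta\le\sqrt\eta$, and this bound dominates the second term of the theorem. From now on assume $\beta\ge\eta$.

**(II) A staircase with hidden labels at many scales.** Put
$$n=\big\lfloor\tfrac14\log_2(1/\beta)\big\rfloor,\qquad M=\lfloor T^{1/(2n)}\rfloor,\qquad G=16\beta\epsilon.$$
Let $K$ be the largest power of two at most $n/(2^{11}\eta)$, and let $w=G/(nK)$. Since $T\ge\beta^{-4}$, we have $M\ge256$ and $n\log M\ge\frac14\log T$. For small $c_0$ we also have $n\ge1$ and $2^n\le\eta^{-1/4}\le K\le\sqrt T/4$.

For each $j=0,\dots,n-1$, partition the steps into consecutive *blocks* of $2^j$ steps. These blocks are the indices $B$, and $|B|$ denotes the number of steps in $B$. Set
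$$q_B^+=w|B|^2,\qquad q_B^-=w\big(|B|^2-|B|\big),\qquad W=\sum_Bq_B^+.$$
Then $\sum_B(q_B^+-q_B^-)=wnK=G$, and $G\le W\le2^nG\le16\beta^{3/4}\epsilon$. For small $c_0$ it follows that
$$W\le\epsilon/2,\qquad W^2/2\le G/8. \tag{4}$$

Within each step, assign the candidates label vectors $(m_0,\dots,m_{n-1})\in[M]^n$ cyclically. Every vector occurs among the first $M^n\le\sqrt T$ candidates. For a block $B$ of size $2^j$, let $A_{B,m}$ be the set of its candidates with $m_j=m$. Choose $\rho\in[0,\epsilon]$ so that
$$\rho+(1-\rho)(W-G)=(1-\beta)\epsilon,$$
which is possible by (4). With probability $\rho$, independently of the bits, let $Z$ be the union of all steps. Otherwise let $Z$ be the union of the sets $A_{B,m}$ with $\xi_{B,m}=1$.

Consider a reference schedule whose candidate in each step carries the hidden labels of all $n$ blocks containing that step. It meets only the sets $A_{B,\theta_B}$, and it meets each of them in consecutive elements. By Lemma C.1(a), its risk is at most $\rho+(1-\rho)\sum_Bq_B^-=(1-\beta)\epsilon$.

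**(III) Skipping steps cannot replace learning the labels.** Let $Q$ be any schedule. Define $\widehat\theta_B$ by requiring the first candidate of $Q$ in $B$ to lie in $A_{B,\widehat\theta_B}$, with $\widehat\theta_B=1$ if $Q$ misses $B$. Put
$$H(Q)=\frac1{nK}\sum_B|B|\,\mathbf 1\{\widehat\theta_B=\theta_B\},\qquad W'=\sum_{B\text{ met by }Q}q_{B,\widehat\theta_B}\ \le W.$$
The weights $|B|/(nK)$ sum to one.

A gap of $g$ missed steps contains at most $g/2^j$ blocks of size $2^j$, and none if $2^j>g$. It therefore contributes at most $2g^2$ to $\sum_{B\text{ missed}}|B|^2$. Lemma C.1(b) and the choice of $K$ give
$$W'\ \ge\ W-GH(Q)-128wK^2\,\mathcal R(Q)\ \ge\ W-GH(Q)-\frac{G\,\mathcal R(Q)}{16\eta}.$$

Suppose $\mathcal R(Q)<1/64$. Then $Q$ meets the plateau and at least one step, so it makes an unsafe update whenever it meets $Z$. By independence of the bits and (4),
$$S(Q)\ge\rho+(1-\rho)(1-e^{-W'})\ge\rho+(1-\rho)(W'-G/8).$$
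Combining the last two displays yields
$$S(Q)\ \ge\ (1-\beta)\epsilon+(1-\rho)\,G\left[\frac78-H(Q)-\frac{\mathcal R(Q)}{16\eta}\right]. \tag{5}$$

**(IV) Information bound.** A successful output has $S\le\epsilon$ and $\mathcal R\le2\eta$. Since $(1-\rho)G\ge8\beta\epsilon$, inequality (5) forces $H\ge5/8$. Hence $\mathbb EH\ge15/32$, and Lemma C.2 applies to some block. Every block has $q_B^+/(q_B^+-q_B^-)^2=1/w$. Using $K\ge n/(2^{12}\eta)$, we obtain
$$N\ge\frac{\log M}{8w}=\frac{K\,n\log M}{128\,\beta\epsilon}\ge\frac{c\log(1/\beta)\log T}{\epsilon\beta\eta}.$$
In both constructions $\nu$ does not depend on the labels, so revealing it does not help the planner. ∎

### C.3 Proof of Lemma 2

**(I) A balanced triangulation.** First delete from $P$ every candidate whose mean is smaller than that of an earlier candidate in $P$. This does not decrease $J$, and by Lemma 1 it does not increase $S$. We may therefore assume that $\nu$ is nondecreasing along $P$. With the convention $\nu_{T+1}=1$, the positions
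$$x_i=\frac12\left(\frac{i-1}{T}+\nu_i\right)\in[0,1],\qquad i\in P,$$
are strictly increasing.

A *cell* of level $l$ is one of the $2^l$ dyadic intervals of length $2^{-l}$ that partition $[0,1]$. Cells are half-open, except that the last one contains $1$. The *ends* of a cell are the first and last $i\in P$ whose positions lie in it, if there are any. The ends of the root cell are $1$ and $T+1$.

Start from $\{1,T+1\}$. To *open* a cell $I$, insert from left to right those ends of its two children that are not yet present. A cell may be opened only after its parent. Just before $I$ is opened, the only points present in $I$ are its own ends. Opening $I$ therefore inserts at most two points, each with both neighbors in $I$. The resulting triangles depend only on $I$. Let $m_I\ge0$ be the sum of their probabilities $\gamma$.

Opening all cells down to a sufficient depth produces $P$, so Lemma 1 gives
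$$\sum_Im_I=S(P). \tag{6}$$
By Cauchy–Schwarz, opening $I$ adds at most $m_I+4\sqrt{am_I}+16a$ to $\overline S$.

**(II) Deleting the riskiest cells.** Put $\kappa=2^{-d}/(d-s)$. At each level $l=s,\dots,d-1$, *mark* the $k_l=\lceil\kappa4^l\rceil\le2^l$ cells with the largest $m_I$. Let $\mu_l$ be the smallest marked value. At level $l$, marked cells have $m_I\ge\mu_l$ and unmarked cells have $m_I\le\mu_l$.

Open every cell of level less than $d$ that is not contained in a marked cell. This defines $Q$ and $\tau$.

**(III) Value.** The schedules $P$ and $Q$ differ only between the ends $i<k$ of a maximal unopened cell $I$. There the loss is at most
$$\frac{k-i}{T}(\nu_k-\nu_i)\le(x_k-x_i)^2\le|I|^2.$$
Every maximal unopened cell is marked or has level $d$. Hence
$$J(P)-J(Q)\le2^{-d}+\sum_{l=s}^{d-1}k_l4^{-l}. \tag{7}$$
Since $k_l\le\kappa4^l+1$, this is at most $2\cdot2^{-d}+2\cdot4^{-s}$.

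**(IV) Certificate.** Marked cells are not opened. By (6), the opened cells have total $m_I$ at most $S(P)-\sum_lk_l\mu_l$. Fewer than $2^d$ cells are opened, so the constant terms total at most $16\cdot2^da$.

It remains to bound the square-root terms. The $2^s-1$ cells of level less than $s$ contribute at most $4\sqrt{(2^s-1)aS(P)}$, by Cauchy–Schwarz and (6). The opened cells of a level $l\ge s$ contribute at most
$$4\cdot2^l\sqrt{a\mu_l}\ \le\ \kappa4^l\mu_l+4a/\kappa,$$
by the inequality of arithmetic and geometric means. Since $4a(d-s)/\kappa=4(d-s)^22^da$, adding these bounds gives
$$\overline S(\tau)\le S(P)+4\sqrt{(2^s-1)aS(P)}+\sum_{l=s}^{d-1}(\kappa4^l-k_l)\mu_l+20(d-s)^22^da. \tag{8}$$
The sum is nonpositive, which proves the first assertion.

**(V) Random rounding.** Take $s=0$ and keep the same values $\mu_l$. At each level, mark the last of the $\lceil\kappa4^l\rceil$ selected cells only with probability $\kappa4^l-\lceil\kappa4^l\rceil+1$. That cell has $m_I=\mu_l$, so (7) and (8) still hold, with $k_l$ now the random number of marked cells. Since $\mathbb Ek_l=\kappa4^l$, taking expectations proves the second assertion. ∎

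### C.4 Proof of Theorem 2

**(I) Concentration.** We use Lemma B.1 of Zhou et al. (2026), a consequence of the Hoeffding and Bernstein inequalities. It states that each of the following holds with probability at least $1-2e^{-Na}$:

- The average of $N$ independent copies of a $[0,1]$ variable is within $\sqrt{a/2}$ of its mean.
- The average $x$ of $N$ independent Bernoulli($p$) variables satisfies $p\le U_a(x)\le p+2\sqrt{2ap}+7a$.

Apply the first statement to each $V_i$. By Lemma 1, we may apply the second to each $\Gamma_{ijk}$. We have $2\big(T+\binom{T+1}{3}\big)\le T^3$, and rounding adds at most $a$ per triangle. Thus, with probability at least $1-\delta$, every schedule $Q$ and every triangulation $\tau$ of $Q$ satisfy
$$S(Q)\le C(\tau)\le\overline S(\tau),\qquad|\widehat J(Q)-J(Q)|\le\sqrt{a/2}. \tag{9}$$
On this event $S(\widehat P)\le\epsilon$.

**(II) A certifiable comparator.** Let $P$ attain $J^\star((1-\beta)\epsilon)$. Apply Lemma 2 with
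$$d=\lceil\log_2(8/\eta)\rceil,\qquad s=\max\big\{\lceil d/2\rceil,\ d-\lceil\log_2(1/\beta)\rceil\big\}.$$
Then $J(Q)\ge J(P)-4\cdot2^{-d}\ge J(P)-\eta/2$. Moreover,
$$2^d\le\frac{16}\eta,\qquad 2^s\le\max\left\{\frac6{\sqrt\eta},\frac{16\beta}{\eta}\right\},\qquad 1\le d-s\le\log_2\frac2\beta.$$
The assumed bound on $N$ therefore gives
$$4\sqrt{2^sa\epsilon}\le\frac{\beta\epsilon}2,\qquad 20(d-s)^22^da\le\frac{\beta\epsilon}2,\qquad\sqrt{2a}\le\frac\eta2.$$
Hence $C(\tau)\le\overline S(\tau)\le\epsilon$. By Proposition 1, $\widehat J(\widehat P)\ge\widehat J(Q)$. By (9), $J(\widehat P)\ge J(Q)-\sqrt{2a}\ge J(P)-\eta$. ∎

### C.5 Proof of Theorem 3

**(I) An instance where skipping steps saves no risk.** Use the staircase with $K$ the largest even integer at most $1/(2^{11}\eta)$. Let $\mathcal I=\{K/2,\dots,K-1\}$ and $q=2(1-\beta)\epsilon/K$. For each $k\in\mathcal I$, let $Z=D_1\cup\dots\cup D_k$ with probability $q$. Otherwise let $Z$ be empty. Call this law $\mathbb P_0$.

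By Lemma C.1(a), every schedule that meets the plateau and one of the first $K/2$ steps has risk exactly $(1-\beta)\epsilon$. This includes the reference schedules. For $k\in\mathcal I$, every switch from $D_k$ to $D_{k+1}$ has risk $q/2$.

**(II) Many bounds must be nearly exact.** Put $u=48\beta\epsilon/K$. Let $E_k$ be the event that $U_{ij}<(q+u)/2$ for some $i\in D_k$ and $j\in D_{k+1}$.

A successful output has regret at most $2\eta$. By Lemma C.1(b), it meets the plateau and misses at most $128K^2\eta\le K/16$ steps. Its risk is therefore $(1-\beta)\epsilon$, and it switches from $D_k$ to $D_{k+1}$ for at least $K/2-K/8=3K/8$ indices $k\in\mathcal I$.

Along this schedule, the excesses $U_{ij}-p_{ij}$ are nonnegative and sum to at most $\beta\epsilon$. At most $K/24$ of them can reach $u/2$. Thus, on success, $E_k$ holds for at least $K/3$ of the $K/2$ indices. It follows that $\mathbb P_0(E_k)\ge\frac34\cdot\frac23=\frac12$ for some fixed $k$.

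**(III) Change of measure.** Obtain $\mathbb P_1$ by moving probability $u$ from $Z=\varnothing$ to $Z=D_1\cup\dots\cup D_k$. Every switch from $D_k$ to $D_{k+1}$ now has risk $(q+u)/2$. The event $E_k$ then implies failure, so $\mathbb P_1(E_k)\le1/4$.

Bound the divergence between the two laws of $Z$ by their $\chi^2$ distance. Pinsker's inequality and $\epsilon/K\le q\le1/2$ give
$$\frac18\le N\left(\frac{u^2}{q}+\frac{u^2}{1-(1-\beta)\epsilon}\right)\le\frac{2Nu^2}{q}\le\frac{4608\,N\beta^2\epsilon}{K}.$$
Hence $N\ge c/(\epsilon\beta^2\eta)$.

**(IV) Sufficiency.** Take $d=\lceil\log_2(2/\eta)\rceil$. In Appendix C.3, open every cell of level less than $d$ and mark none. The resulting subschedule has at most $2^{d+1}\le8/\eta$ updates, no larger risk, and value loss at most $\eta/2$. Now apply (2) with $\bar K=\lceil8/\eta\rceil$ and value tolerance $\eta/2$. ∎

### C.6 Proof of Theorem 4

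**(I) Upper bound.** The planner returns a lottery over triangulated schedules that maximizes average $\widehat J$ subject to average certificate at most $\epsilon$. On the event (9), its risk is at most $\epsilon$.

To construct a comparator, draw a schedule from an optimal lottery and apply the random thinning of Lemma 2 with $d=\lceil\log_2(8/\eta)\rceil$. This loses at most $\eta/4$ in expected value. If $1/a\ge1280\,d^2/(\epsilon\eta^2)$, it gives $\mathbb E\overline S\le(1+\eta/4)\epsilon$.

With probability $\eta/4$, replace the result by $\{1,T+1\}$, whose triangulation is empty. Then $\mathbb E\overline S\le\epsilon$, and the total value loss is at most $\eta/2$. By (9), this comparator is feasible for the planner. The planner loses at most a further $\sqrt{2a}\le\eta/2$. Taking $\delta=1/4$ gives the stated number of runs.

**(II) Lower bound.** Use the instance of Appendix C.2(II) with $\beta=256\eta$, decreasing $c_0$ if necessary. Then $G=4096\,\eta\epsilon\le\epsilon$. If $\mathcal R(Q)\ge1/64$, the right side of (5) is at most
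$$\epsilon+G-\frac{G}{2048\,\eta}=G-\epsilon\le0.$$
So (5) now holds for every schedule, and it may be averaged over a lottery.

The reference schedule is feasible and has regret at most $\eta$. A successful lottery therefore has average risk at most $\epsilon$ and average regret at most $2\eta$. By (5), its average $H$ is at least $5/8$. Draw one schedule from the returned lottery and read off its labels. These estimates satisfy $\mathbb EH\ge15/32$, and the calculation in Appendix C.2(IV) gives
$$N\ge\frac{c\log(1/\eta)\log T}{\epsilon\,\eta^2}.\qquad∎$$
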